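# Logic-Based Weisfeiler–Leman Variants: A Classification on Diverse Neighbourhoods and a Gap in the Number of Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every set of generalized quantifiers defines a variant of the Weisfeiler–Leman algorithm (WL). We classify these variants on *diverse* neighbourhoods, which have enough rare labels at every scale and need only $O(\log d)$ labels at degree $d$. There, every set of quantifiers of bounded width, finite or infinite, amounts to counting each label up to a threshold and modulo a period, up to a common multiplier. The threshold and period depend only on the quantifiers and the degree. In particular, the majority variant is exactly as fine as WL on diverse neighbourhoods. For width one and equal degrees, we prove a version with a blurred threshold for almost all neighbourhoods with counts at most $M$ and at least $C\log M$ labels. Finally, with no assumption on the neighbourhoods, a finite set of quantifiers produces from $k$ labels in one round either polynomially many types, or $\Theta(c^k)$ for an integer $c$, or at least $2^{k^2-O(k\log k)}$. Majority attains the last bound.

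## 1 Introduction

The Weisfeiler–Leman algorithm refines the labels of a graph by counting the labels around each node. It bounds the distinguishing power of message-passing graph neural networks [2, 3], and its labels are effective features in their own right. Exact counts, however, create many labels that occur too rarely to learn from.

Jaakkola et al. [1] therefore asked how much of this information is needed. Their example is a node with 234 rather than 235 neighbours of some kind. They defined an algorithm $\mathcal Q$-WL for every set $\mathcal Q$ of generalized quantifiers and characterized it by a modal logic and a game. There are uncountably many quantifiers, so one might expect a wide choice of approximate counting schemes between recording a set of labels and recording a multiset.

We show that once a neighbourhood has enough rare labels, quantifiers of bounded width offer no such choice. They can only count exactly up to a threshold and periodically beyond it. A variant that overlooks the step from 234 to 235 on one such neighbourhood ignores, at that degree, every difference between counts of 234 or more. Majority, which looks crude, recovers all counts exactly. The reason is that quantifiers apply to unions of labels, so rare labels serve as weights against which other labels are measured.

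Earlier work mostly analyses one given choice of quantifiers or aggregators. Xu et al. [2] showed that sum, mean and maximum see the multiset, the distribution and the set, respectively. They also noted that mean matches sum when features rarely repeat. Logical characterizations of particular aggregators are surveyed in [3], and games for a given set of quantifiers are developed in [1, 4, 5]. Definability between quantifiers, a finer question than distinguishing power, is studied in [6, 7, 8]. Thresholds and periods are known to describe the quantifiers computed by finite automata [9, 10], and similar parameters are used for symmetric Boolean functions [11]. Our classification assumes neither finite-state behaviour nor monotonicity nor computability. We credit the sources of individual techniques where we use them.

**We prove the following results.**

1. An exact classification of all variants of bounded width on diverse neighbourhoods (Theorem 1). The diversity constant is optimal up to an absolute factor.
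2. For width one, a classification with a blurred threshold on almost all neighbourhoods with at least logarithmically many labels, compared at equal degree (Theorem 2).
3. For finite $\mathcal Q$ and arbitrary neighbourhoods, a trichotomy for the number of types (Theorem 3). No growth rate lies between $2^{O(k)}$ and $2^{k^2-O(k\log k)}$.

## 2 Preliminaries

### 2.1 Logic

Graphs are finite and directed, neighbours are out-neighbours, and $[k]=\{1,\dots,k\}$. Logarithms are binary.

A **generalized quantifier of width** $w$ is an isomorphism-closed class of structures $(D,P_1,\dots,P_w)$ with $P_j\subseteq D$. Examples of width one are $\exists$ (meaning $P\ne\varnothing$), $\exists^{\ge\tau}$ (meaning $|P|\ge\tau$) and $\mathrm{Maj}$ (meaning $|P|>|D|/2$). As a modality, a quantifier is evaluated with $D$ the set of neighbours of a node.

Throughout, $\mathcal Q$ is a set of quantifiers of width at most $w$, where $w\ge1$, and $r:=2^w$.

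### 2.2 Weisfeiler–Leman and Types

Suppose the labels in use are $1,\dots,k$. A **neighbourhood** is a vector $x\in\mathbb N^k$, where $x_i$ counts the neighbours with label $i$. The **weight** of $A\subseteq[k]$ is $x(A)=\sum_{i\in A}x_i$, and the **degree** of $x$ is $x([k])$.

Sets of labels $C_1,C_2,\dots$ determine predicates $P_j$, consisting of the neighbours with a label in $C_j$. We write $x\sim y$ if every $Q\in\mathcal Q$ has the same truth value on $x$ and $y$ for every choice of these sets. The classes of $\sim$ are called **types**.

After a round of **$\mathcal Q$-WL**, two nodes share a label exactly when they did before and their neighbourhoods have the same type. This is the definition in [1, Section 4]. **Full WL** has equality as $\sim$, **Plain WL** uses $\{\exists\}$, and **Majority WL** uses $\{\exists,\mathrm{Maj}\}$.

A map $\pi:[k]\to[r]$ **distributes** the labels among $r$ bins. It yields the vector $\pi x\in\mathbb N^r$ of bin weights. Since $w$ sets cut $[k]$ into at most $r$ cells,

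$$x\sim y\quad\Longleftrightarrow\quad \pi x\sim\pi y\ \text{ for all }\pi:[k]\to[r].\tag{1}$$

In particular, $\sim$ on $\mathbb N^r$ is preserved by permuting the coordinates of both vectors in the same way.

### 2.3 Thresholds and Periods

For $t\ge0$ and $p\ge1$, write $a\equiv_{t,p}b$ if $a=b$, or if $a,b\ge t$ and $p$ divides $a-b$. We apply this to vectors coordinatewise. It is the congruence on $(\mathbb N,+)$ generated by identifying $t$ and $t+p$. The least representatives of its classes are $0,\dots,t+p-1$.

If $t\ge2$, the quotient monoid has no automorphism except the identity. If $t\le1$, its automorphisms are the multiplications by positive integers coprime to $p$.

A pair $(t,p)$ **suffices at degree** $d$ if $z\equiv_{t,p}z'$ implies $z\sim z'$ for all $z,z'\in\mathbb N^r$ of degree $d$. By (1), this implication then holds for any number of labels. The pair $(d,1)$ always suffices.

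The **index** $\iota(d)$ is the least value of $t+p$ over sufficient pairs. For each $d$ we fix a minimizing pair. We write $\equiv_d$ for its congruence, $[a]_d$ for the class of $a$, and $\mathcal C_d$ for the quotient monoid, which has $\iota(d)$ elements.

**Example.** Plain WL has $\iota(d)\le2$. Suppose instead that some $Q\in\mathcal Q$ expresses $|P|\ge\tau$ at degree $d$, where $1\le\tau\le d$. Then $\iota(d)>\min(\tau,d+1-\tau)$, since otherwise $(\tau,d-\tau)$ and $(\tau-p,d-\tau+p)$ would be congruent. Hence Majority WL has $\iota(d)>d/2$. The logarithmic scale $\{\exists^{\ge1},\exists^{\ge2},\exists^{\ge4},\dots\}$ has $\iota(d)>d/3$.

## 3 Classifying the Variants

The index only gives an upper bound on what a variant sees. For instance, Majority WL cannot separate $(999,1)$ from $(501,499)$. We now show when the bound is attained.

### 3.1 Diverse neighbourhoods

A non-zero neighbourhood $x$ is **$K$-diverse** if

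$$\sum_{i\,:\,x_i\le s}x_i\ \ge\ Ks\qquad\text{for every integer }s\text{ with }1\le s\le\max_i x_i .$$

For example, take $K$ labels with each of the counts $1,2,4,\dots,2^j$, and any further labels with counts at most $2^j$. Thus $O(K\log d)$ labels are enough at any degree $d\ge K$. Splitting a label preserves $K$-diversity, so a neighbourhood that is $K$-diverse in one round remains so in all later rounds.

From now on $K:=64r$, and **diverse** means $K$-diverse.

**Theorem 1.** *Let $\mathcal Q$ be any set of quantifiers of width at most $w$. For all $d,d'$ there is a set $U(d,d')$ of isomorphisms $\mathcal C_d\to\mathcal C_{d'}$ with the following property. Let $x$ be diverse of degree $d$ and let $y$ have degree $d'$. Assume that $d'=d$ or that $y$ is diverse. Then the following are equivalent:*

1. *$x\sim y$.*
2. *There is an $\alpha\in U(d,d')$ such that $[y_i]_{d'}=\alpha([x_i]_d)$ for every label $i$.*

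*If moreover $\iota(d)>d/10$, both conditions are equivalent to $x=y$.*

*Proof sketch.* If $x\sim y$ and $x\ne y$, a counting argument finds two sets of labels that have equal weight in one neighbourhood but not in the other. Diversity lets us exchange these sets in every context, which forces a small threshold and period. Minimality of the index then makes the class of $x(A)$ a function of the class of $y(A)$. This function turns out to be an isomorphism. Appendix A gives the full proof. ∎

Isomorphic quotients have the same $t$ and $p$. So for $d'=d$ and $t\ge2$, condition 2 simply says $x\equiv_{t,p}y$. Every such relation occurs, by taking the quantifiers "$|P|\equiv_{t,p}a$". Multipliers are also needed: the quantifier "3 divides $|P|$" does not separate $x$ from any $y\equiv2x\pmod 3$.

### 3.2 Consequences

**1. No variant of bounded width counts approximately on diverse neighbourhoods.** Let $x$ be diverse of degree $d$. Obtain $y$ by relabelling one neighbour, so that some count rises from $a$ to $a+1$. If $x\sim y$, then $(a,1)$ suffices at degree $d$. In other words, the type of *every* neighbourhood of that degree depends only on its counts capped at $a$.

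Indeed, some label has count 1 in both $x$ and $y$, so $\alpha$ is the identity. Hence $a\equiv_d a+1$, which means that $p=1$ and $t\le a$.

**2. Majority WL equals Full WL on graphs with diverse neighbourhoods.** If every non-empty neighbourhood is 128-diverse, the two algorithms produce the same partition in every round. This follows from Theorem 1 and the Example, because diversity persists. The same holds for the logarithmic scale.

**3. A variant with unbounded index simulates Full WL after padding.** Take any graph with degrees at most $\Delta$, where $\Delta\ge1$. Choose $d\ge(K+1)\Delta$ with $\iota(d)>\Delta$. Add $d$ nodes with distinct fresh labels, and join each old node of degree $e$ to the first $d-e$ of them.

The neighbourhoods of the old nodes are now diverse, have degree $d$ and share a label of count 1. So $\alpha$ is the identity, and all counts are below $\iota(d)$. Therefore $\mathcal Q$-WL reproduces Full WL on the old nodes, round by round.

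**4. The theorem covers arbitrary aggregation of $w$-bit messages.** For any function on multisets of $w$-bit values, each possible output defines a quantifier of width $w$. Then $x\sim y$ says that no assignment of messages to labels gives different outputs. For example, the lower median of one-bit messages is $\mathrm{Maj}$. With enough channels it therefore separates any two distinct diverse neighbourhoods.

**5. The constant $K$ is optimal up to a factor of 128.** For $w\ge2$, take the quantifier "all $r$ cells are non-empty and the largest has three elements". Let $x$ consist of $r/2$ ones and $r/2$ twos, so that $x$ is $(r/2)$-diverse. Swapping a one and a two preserves its type. Replacing two twos by a one and a three does not. So Consequence 1 fails for $K=r/2$.

### 3.3 Random neighbourhoods

Diversity requires labels that occur exactly once. For width one, nearly the same description holds for typical neighbourhoods, even when all their counts are large.

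**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge C\log M$ and put*

$$G=C\Big(1+\frac{M\log M}{k}\Big)\log M .$$

*There is a set $X\subseteq[M]^k$, of density $1-o(1)$ as $M\to\infty$, such that for every set $\mathcal Q$ of quantifiers of width one and every $d$ there are $t,p$ satisfying the following for all $x,y\in X$ of degree $d$.*

1. *If $x\equiv_{t,p}y$, then $x\sim y$.*
2. *If $x\sim y$, then $\min(x_i,t-G)=\min(y_i,t-G)$ for all $i$, and $y\equiv ux\pmod p$ for some $u$ coprime to $p$.*
3. *If $\iota(d)>d/10$ and $x\sim y$, then $x=y$.*

The proof is in Appendix B. The same set $X$ serves all $\mathcal Q$, and the blur $G$ is $o(M)$ once $k/\log^2M\to\infty$.

The logarithmic number of labels is necessary for item 3. For $k=\lfloor\frac12\log M\rfloor$, Theorem 3 below shows that Majority WL has only $o(M^k)$ combinations of degree and type.

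## 4 Counting Types

We now drop all assumptions on neighbourhoods. For finite $\mathcal Q$, let $T(k)$ be the number of types in $\mathbb N^k$. This is the largest number of parts into which one round can split a label when $k$ labels are in use. It thus controls the number of columns in the tabularization of [1].

**Theorem 3.** *Let $\mathcal Q$ be finite, and let $c=\limsup_{d\to\infty}\iota(d)$.*

1. *If $c=1$, then $T(k)$ is bounded by a polynomial.*
2. *If $2\le c<\infty$, then $T(k)=\Theta(c^k)$.*
3. *If $c=\infty$, then $T(k)\ge2^{k^2-O(k\log k)}$.*

*For Majority WL, $T(k)=2^{k^2-\Theta(k\log k)}$.*

*Proof sketch.* If $c=\infty$, the argument of Morse and Hedlund [12] gives two long runs of counts on which $\mathcal Q$ behaves identically until the last step. Comparing the runs encodes any hyperplane spanned by vertices of a cube as a facet of a 0/1-polytope that can be read off from a type. There are far more such hyperplanes than one polytope has facets. See Appendix C. ∎

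If $c$ is finite, a single pair $(t,p)$ suffices at all degrees. So every finite $\mathcal Q$ that sees more than the degree and a fixed threshold and period has at least as many types as majority, to leading order in the exponent. The jump resembles those in the speeds of hereditary graph properties [13].

## 5 Conclusion

On diverse neighbourhoods of a given degree, a logic-based WL variant of bounded width is determined by a threshold, a period and a set of multipliers. On arbitrary neighbourhoods, the same index decides whether a finite variant has at most exponentially many types. A method meant to retain the rough size of large counts on diverse neighbourhoods must leave this framework, for instance by rounding each label's count without also querying unions of labels.

**Limitations.** **1. Unions.** Our results concern the formal definition of $\mathcal Q$-WL. They do not apply to an implementation that tests majority on single labels only.

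**2. Degrees.** Theorem 1 needs degree at least $K$, so it says nothing about typical molecular graphs.

**3. Width.** Theorem 2 is proved only for width one and equal degrees. Extending it, and finding which growth rates occur above $2^{k^2}$, remain open.

## A Proof of Theorem 1

We use three lemmas. The first concerns an equivalence in the style of Myhill and Nerode.

Fix $d$ and let $n=\lfloor d/(2r)\rfloor$. For $0\le a\le n$, put $\bar a=(a,n-a,0,\dots,0)\in\mathbb N^r$. Write $a\approx_d b$ if $z+\bar a\sim z+\bar b$ for all $z\in\mathbb N^r$ of degree $d-n$.

**Lemma 1.**

*(a) If $a<b$ and $a\approx_d b$, then $(a,b-a)$ suffices at degree $d$. In particular, $\iota(d)\le b$.*

*(b) Let $g\ge0$, and let $(t,p)$ have the least sum among the sufficient pairs with $t\ge g$. If $g\le a,b\le n-t$ and $a\approx_d b$, then $a\equiv_{t,p}b$.*

*Proof.* (a) Let $q=b-a$. Consider moving $q$ from one coordinate of a vector of degree $d$ to another. Call the move *safe* if both coordinates are at least $a$ before and after it, and their sum is at least $2n$.

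A safe move preserves the type. Indeed, one of the two coordinates is at least $n$ in one of the two vectors. After renaming, the vectors are $v$ and $v+(q,-q,0,\dots,0)$ with $v_1\ge a$ and $v_2\ge n$. They equal $z+\bar a$ and $z+\bar b$ for $z=v-\bar a\in\mathbb N^r$.

Now let $z\equiv_{a,q}z'$ have degree $d$. Choose $j,j'$ with $z_j\ge2n$ and $z'_{j'}\ge2n$. By safe moves into coordinate $j$, make all other coordinates of $z$ smaller than $b$. Do the same for $z'$ and $j'$. The resulting vectors are congruent, so they agree outside $\{j,j'\}$.

If $j=j'$, they are equal. Otherwise, coordinates $j$ and $j'$ are at least $a$ in both vectors and have the same sum, which is at least $2n$. The entries differ by multiples of $q$, so safe moves connect the two vectors.

(b) Let $a_0,b_0$ be the least representatives of $a,b$. Both are at least $g$. As $n-a\ge t$, we have $\bar a\equiv_{t,p}\bar a_0$, and so $a\approx_d a_0$. Likewise $b\approx_d b_0$. If $a_0\ne b_0$, part (a) gives a sufficient pair with threshold at least $g$ and sum $\max(a_0,b_0)<t+p$, a contradiction. ∎

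**Lemma 2.** *Let $x\sim y$ have degrees $d,d'$, and let $(t',p')$ suffice at degree $d'$. Let $g\ge0$ and $W\subseteq[k]$ satisfy $x(W)+2g\le n$. Assume that, with the weights $x$, the labels outside $W$ can be distributed to yield any $z\in\mathbb N^r$ of degree $d-x(W)$ with $z_1,z_2\ge g$. If $A,A'\subseteq W$ satisfy*

$$y(A)\equiv_{t',p'}y(A')\quad\text{and}\quad y(W\setminus A)\equiv_{t',p'}y(W\setminus A'),$$

*then $x(A)+g\approx_d x(A')+g$.*

*Proof.* Let $z$ have degree $d-n$. Distribute the labels outside $W$ to yield $z+(g,\,n-g-x(W),\,0,\dots,0)$. Complete this to a map $\pi$ by putting $A$ in bin 1 and $W\setminus A$ in bin 2. Then $\pi x=z+\overline{x(A)+g}$.

Define $\pi'$ in the same way from $A'$. By assumption $\pi y\equiv_{t',p'}\pi'y$. Hence $\pi x\sim\pi y\sim\pi'y\sim\pi'x$. ∎

The second congruence in Lemma 2 follows from the first in each of three cases:

- $y(A)=y(A')$;
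- $y(W\setminus(A\cup A'))\ge t'$;
- $W$ is the disjoint union of $A$ and $A'$.

Every application below is of one of these kinds. The next lemma uses the greedy argument for complete sequences [14].

**Lemma 3.** *Let $x$ be diverse of degree $d$. Put $m=16r$ and $\ell=d/m$. The labels can be partitioned into $m$ **blocks** so that the following hold, where $H$ is any non-empty union of blocks.*

*(a) Every block has weight between $3\ell/4$ and $5\ell/4$.*

*(b) Every integer in $[0,x(H)]$ is the weight of a subset of $H$.*

*(c) A set $R$ of labels that contains $r-1$ blocks can be distributed to yield any vector in $\mathbb N^r$ of degree $x(R)$.*

*(d) Let $y\in\mathbb N^k$, and let $\equiv$ be a congruence on $(\mathbb N,+)$, possibly equality. Suppose that $x(A)=x(A')$ implies $y(A)\equiv y(A')$ for all $A,A'\subseteq H$. Then there is a $u\in\mathbb N$ with $y(A)\equiv u\,x(A)$ for all $A\subseteq H$.*

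*Proof.* Order the labels so that $x_1\le\dots\le x_k$. Let the blocks be the residue classes of the indices modulo $m$. On any initial segment of labels, two blocks interlace, so their weights differ by at most the last count. Since $K=4m$, diversity gives $x_k\le\ell/4$. This proves (a).

If $x_i\ge2$, diversity shows that the labels before $i$ weigh at least $4m(x_i-1)\ge2mx_i$. Hence within each block, the labels before $i$ weigh at least $x_i$.

Let $R$ contain $j\ge1$ blocks. We claim that every initial segment of $R$ can be distributed among $j+1$ bins with any prescribed weights of the correct sum. Let $i$ be its last label. If $x_i\ge2$, the segment weighs at least $(j+1)x_i$, so some prescribed weight is at least $x_i$. This is also true if $x_i\le1$. Put $i$ in that bin and use induction. The cases $j=1$ and $j=r-1$ give (b) and (c).

For (d), choose $h\in H$ with $x_h=1$ and set $u=y_h$. We show $y_i\equiv ux_i$ by induction on $i\in H$. If $x_i\le1$, compare $\{i\}$ with $\varnothing$ or $\{h\}$. If $x_i\ge2$, the claim provides a set of earlier labels of $H$ with weight $x_i$, and we compare $\{i\}$ with that set. ∎

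*Proof of Theorem 1.* Let $U(d,d')$ consist of the isomorphisms $\alpha:\mathcal C_d\to\mathcal C_{d'}$ with the following property: $z\sim z'$ whenever $z,z'\in\mathbb N^r$ have degrees $d,d'$ and $[z'_j]_{d'}=\alpha([z_j]_d)$ for all $j$. Condition 2 then implies condition 1 by (1). The set $U(d,d)$ contains the identity, which settles the case $x=y$.

Suppose that $x\sim y$ and $x\ne y$. If $d'>d$, both neighbourhoods are diverse, and $U(d',d)$ consists of the inverses of the members of $U(d,d')$. So we may assume $d'\le d$. We will prove condition 2 and also $\iota(d)=\iota(d')\le d'/10$. The latter gives the final assertion for either order of $x$ and $y$.

Write $\iota=t+p$ and $\iota'=t'+p'$ for the two indices. Take the blocks of $x$ from Lemma 3. We have $\ell\ge4$ and $n=\lfloor8\ell\rfloor\ge7\ell$. By Lemma 3(a,c), Lemma 2 applies with $g=0$ to every $W$ contained in five blocks.

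*Step 1: the index $\iota$ is small.* There is a block $B$ on which $x$ and $y$ differ and for which $y(B)\le x(B)$. Otherwise $y$ would be heavier on every block where they differ, contradicting $d'\le d$.

Suppose that $y(A)$ determines $x(A)$ for $A\subseteq B$. Then $y(A)\mapsto x(A)$ maps a subset of $\{0,\dots,y(B)\}$ onto $\{0,\dots,x(B)\}$. So $y(B)=x(B)$ and the map is injective. Lemma 3(d) gives $y=ux$ on $B$, and $u=1$ because the weights agree. This is a contradiction.

Hence there are $A,A'\subseteq B$ with $y(A)=y(A')$ and $x(A)\ne x(A')$. Lemmas 2 and 1(a) give $\iota\le5\ell/4$. Now Lemma 1(b) yields

$$a\approx_d b\ \Longrightarrow\ a\equiv_d b\qquad\text{for }a,b\le5\ell/2.\tag{2}$$

Let $H$ be any union of two blocks, so that $\iota\le x(H)\le5\ell/2$. By Lemma 2 and (2), the map $y(A)\mapsto[x(A)]_d$ is well defined for $A\subseteq H$. It is onto $\mathcal C_d$, so

$$y(H)\ge\iota-1.\tag{3}$$

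Sum (3) over $m/2$ disjoint pairs of blocks. Since $d'\ge K=4m$ and $m\ge32$, we obtain

$$\iota\le\frac{2d'}{m}+1\le\frac{9d'}{4m}\le\frac{d'}{10}.\tag{4}$$

*Step 2: $\iota'\le\iota$.* This is trivial if $d'=d$. Otherwise $y$ is diverse, and in this step we use its own partition into blocks.

Let $S$ be the union of the two blocks of largest $x$-weight, so that $x(S)\ge2\ell\ge t$. Let $H$ be the union of three other blocks. Then $y(H)\ge9d'/(4m)\ge\iota$.

Choose subsets of $H$ with $y$-weights $0,1,\dots,\iota$. Two of them, $A$ and $A'$, satisfy $x(A)\equiv_d x(A')$. Apply Lemma 2 to $W=H\cup S$, with $x$ and $y$ interchanged. It gives $y(A)\approx_{d'}y(A')$, so $\iota'\le\iota$ by Lemma 1(a).

*Step 3: the isomorphism.* Return to the blocks of $x$. Let $H$ and $S$ be disjoint unions of two blocks each. By (3) and Step 2, $y(S)\ge t'$. So Lemma 2 with $W=H\cup S$, followed by (2), shows that

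$$[y(A)]_{d'}\longmapsto[x(A)]_d\qquad(A\subseteq H)$$

is a well-defined map from a subset of $\mathcal C_{d'}$ onto $\mathcal C_d$. Since $\iota'\le\iota$, it is a bijection defined on all of $\mathcal C_{d'}$. In particular, $\iota'=\iota\le d'/10$ by (4). Let $\alpha$ be its inverse.

By Lemma 3(d), there is a $u$ with $\alpha([s]_d)=[us]_{d'}$ for $0\le s\le x(H)$. As $x(H)\ge t+p$, we get $ut\equiv_{d'}u(t+p)$. The homomorphism $s\mapsto[us]_{d'}$ therefore factors through $\mathcal C_d$, and so $\alpha$ is an isomorphism.

By construction, $[y_i]_{d'}=\alpha([x_i]_d)$ for $i\in H$. For $i\notin H$, choose $A\subseteq H$ with $y(A)\equiv_{d'}y_i$. Apply Lemma 2 with $A'=\{i\}$ and $W=A\cup\{i\}$, and then (2). This gives $x_i\equiv_d x(A)$, so again $\alpha([x_i]_d)=[y_i]_{d'}$.

It remains to check that $\alpha\in U(d,d')$. Let $z,z'$ be as in the definition of that set. By Lemma 3(c), $z=\pi x$ for some $\pi$. Then $\pi y\equiv_{d'}z'$, and hence $z\sim\pi y\sim z'$. ∎

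## B Proof of Theorem 2

Here $r=2$. Fix a partition of $[k]$ into 100 blocks whose sizes differ by at most one. Put $\ell=k(M+1)/200$ and $g=\lfloor G/12\rfloor$. For large $C$ and $M$, we have $1\le g\le\ell/100$ and $M\le\ell/100$.

Let $X$ consist of the $x\in[M]^k$ such that, for every block $B$:

- $0.99\ell\le x(B)\le1.01\ell$;
- every integer in $[g,x(B)-g]$ is the weight of a subset of $B$.

The second property passes to unions of blocks. Indeed, if it holds for disjoint unions $H$ and $B$, the subset weights of $H\cup B$ include the overlapping intervals

$$[g,\ x(H)-g],\qquad[2g,\ x(H\cup B)-2g],\qquad[x(B)+g,\ x(H\cup B)-g].$$

The next proof adapts Lueker's covering argument for random subset sums [15].

**Lemma 4.** *The set $X$ has density $1-o(1)$, uniformly in $k\ge C\log M$.*

*Proof.* Choose $x$ uniformly. By Hoeffding's inequality, the first property fails with probability $e^{-\Omega(k)}$. For the second, let $N=\lceil c_0\log M\rceil$ for a large absolute constant $c_0$, and let $h=\lceil2400NM/k\rceil$. If $C$ is large, then $h\le M$ and $4Nh\le g$.

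First consider $2N$ independent uniform elements of $[h]$. Pair them up, and let $D_1,\dots,D_N$ be the differences within the pairs. Each integer of absolute value at most $h/2$ is taken by $D_j$ with probability at least $1/(2h)$. Let $I=\{0,\dots,\lfloor h/2\rfloor\}$, and define

$$S_0=\{0\},\qquad S_j=\big(S_{j-1}\cup(S_{j-1}+D_j)\big)\cap I.$$

Given $S=S_{j-1}$, put $\mu=\min(|S|,|I\setminus S|)$. Step $j$ adds at most $\mu$ elements. In expectation it adds at least $|S|\,|I\setminus S|/(2h)\ge\mu/8$. So with conditional probability at least $1/16$, it adds at least $\mu/16$.

After $O(1+\log h)$ such successes, $I$ is filled. By the Chernoff bound, $S_N=I$ except with probability $e^{-\Omega(N)}$. In that case, choosing one element from each pair realizes every member of a translate of $I$. Using two independent runs, the subset sums of $4N$ uniform elements of $[h]$ contain $h$ consecutive integers, except with probability $e^{-\Omega(N)}$.

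Now split a block $B$ into two halves, each with at least $k/300$ labels. By the Chernoff bound, each of the following $O(\log M)$ events fails with probability $e^{-\Omega(N)}$.

- The first half has at least $4N$ labels with counts at most $h$. The expected number is at least $8N$.
- For a given $j\ge0$ with $2^jh\le M$, the second half has two labels with counts in $(2^{j-1}h,2^jh]$. The expected number is at least $4N$.

Let $R$ consist of the first $4N$ labels from the first event. Conditional on $R$, their counts are independent and uniform in $[h]$. So with probability $1-o(1)$, the subset weights of $R$ contain an interval of $h$ integers.

Adding a label whose count is at most the size of the interval extends the interval upwards by that count. The pairs of labels for $j=0,1,\dots$ successively bring its size to at least $2h,4h,\dots$, until it exceeds $M$. We can then add all remaining labels of $B$. The final interval contains $[x(R),x(B)-x(R)]$, and $x(R)\le4Nh\le g$. ∎

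**Lemma 5.** *Let $x\in X$, and partition the labels into at least two unions of blocks. Let $\Lambda\ge3g$ be an integer such that each part has subsets of all $x$-weights in $[g,\Lambda]$. Let $y$ have entries in $\mathbb Z$ or in $\mathbb Z/p\mathbb Z$. Suppose that, within the union of any two parts, $x(A)=x(A')\le\Lambda$ implies $y(A)=y(A')$. Then there is a $u$ such that $y_i=ux_i$ whenever $x_i\le\Lambda-g$.*

*Proof.* For $g\le s\le\Lambda$, let $\varphi(s)$ be the $y$-weight of a subset of one part with $x$-weight $s$. By assumption, this depends on neither the subset nor the part. Using two different parts gives $\varphi(s+s')=\varphi(s)+\varphi(s')$ whenever $s,s'\ge g$ and $s+s'\le\Lambda$.

Put $u=\varphi(g+1)-\varphi(g)$. For $g\le s<\Lambda-g$ we have $\varphi(s+1)+\varphi(g)=\varphi(s)+\varphi(g+1)$. So $\varphi$ is affine with slope $u$ on $[g,\Lambda-g]$. From $\varphi(2g)=2\varphi(g)$ we get $\varphi(s)=us$ there. The identity $\varphi(s)=\varphi(s-g)+\varphi(g)$ extends this to $[g,\Lambda]$.

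Finally, add to a label $i$ a subset of $x$-weight $g$ from another part. This gives $y_i+\varphi(g)=\varphi(x_i+g)$, so $y_i=ux_i$. ∎

*Proof of Theorem 2.* Let $(t,p)$ have the least sum among the pairs that suffice at degree $d$ and have $t\ge g$. Item 1 is immediate. Let $x\sim y$ be distinct members of $X$ of degree $d$.

We have $d\ge99\ell$ and $n\ge24\ell$. So Lemma 2 applies, with the present $g$, to every union $W$ of at most 16 blocks. It also applies with $x$ and $y$ interchanged.

*Step 1: the index is small.* Suppose that $x(A)$ determines $y(A)$ within every two blocks. Lemma 5 with $\Lambda=\lfloor\ell/2\rfloor$ gives $y=ux$. Equality of degrees then forces $y=x$, a contradiction.

So some $A,A'$ within two blocks have $x(A)=x(A')$ and $y(A)\ne y(A')$. By Lemmas 2 and 1(a),

$$\iota(d)\le t+p\le2.02\ell+g\le2.1\ell<d/10 .$$

This proves item 3.

Merge the blocks into 25 *groups* of four. For both $x$ and $y$, every group weighs more than $t$ and has subsets of all weights in $[g,3\ell]$. For $A,A'$ contained in a union of three groups,

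$$y(A)\equiv_{t,p}y(A')\ \Longrightarrow\ x(A)+g\equiv_{t,p}x(A')+g .\tag{5}$$

To see this, apply Lemma 2 with $W$ consisting of these groups and a fourth. Then apply Lemma 1(b), noting that both numbers are at most $13\ell\le n-t$. The same implication holds with $x$ and $y$ interchanged.

*Step 2: residues.* By (5), within two groups $x(A)=x(A')$ implies $y(A)\equiv y(A')\pmod p$. Lemma 5 with $\Lambda=\lfloor3\ell\rfloor$ gives $y\equiv ux\pmod p$. Symmetrically, $x\equiv u'y\pmod p$. Both $g$ and $g+1$ are subset weights of $x$, so $uu'\equiv1\pmod p$.

*Step 3: small counts.* If $t\le G$, nothing remains to be proved. So assume $t>12g$. Fix three groups $H,H',H''$, and call a subset $A$ of their union *light* if $x(A)<t-g$.

A light set has $y(A)<t$. Otherwise, extend $H$ by a subset of $H'$ to a set $A'$ with $y(A')\equiv y(A)\pmod p$. Then $y(A')\equiv_{t,p}y(A)$, so (5) gives $x(A')=x(A)$. This is impossible, as $x(A')>t$.

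By (5), $y(A)$ also determines $x(A)$ for light sets. Hence light sets yield at most $t$ distinct pairs $(x(A),y(A))$. All $t-2g$ integers in $[g,t-g)$ occur as first coordinates.

Suppose that $A,A'\subseteq H\cup H'$ have $x(A)=x(A')\le t-5g$ and $y(A)\ne y(A')$. Add to both the subsets of $H''$ with $x$-weights $g,\dots,4g-1$. Then $3g$ of those first coordinates occur twice. This gives at least $t+g$ pairs, a contradiction.

So Lemma 5 applies over $\mathbb Z$ with $\Lambda=t-5g$. It gives an integer $\lambda$ with $y_i=\lambda x_i$ whenever $x_i\le t-6g$. A subset of $H$ with $x$-weight $t-6g$ is light and non-empty, so $0<\lambda(t-6g)<t$. Since $t>12g$, this forces $\lambda=1$.

By symmetry, $x_i=y_i$ whenever either is at most $t-6g$. This completes item 2. ∎

## C Proof of Theorem 3

Let $\operatorname{thr}(\nu)$ be the number of linear threshold functions on $\{0,1\}^\nu$. We use the following estimate of Kahn, Komlós and Szemerédi [16], which sharpens a theorem of Zuev:

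$$\log\operatorname{thr}(\nu)=\nu^2-\nu\log\nu+O(\nu).\tag{6}$$

A hyperplane in $\mathbb R^\nu$ is **spanned** if it is the affine hull of a subset of $\{0,1\}^\nu$. Part (b) below is a form of Bárány's volume bound for 0/1-polytopes; see [17].

**Lemma 6.**

*(a) There are at least $\operatorname{thr}(\nu-1)$ spanned hyperplanes in $\mathbb R^\nu$.*

*(b) A $\nu$-dimensional polytope with vertices in $\{0,1\}^\nu$ has at most $(\nu+1)!$ facets.*

*Proof.* (a) Fix a threshold function on $\{0,1\}^{\nu-1}$. Consider the affine functions that are at least $0$ where it is true and at most $-1$ where it is false. They form a non-empty polyhedron that contains no line, so it has a vertex $\lambda$.

At this vertex, $\nu$ independent constraints are tight. Thus $\lambda(\varepsilon)\in\{0,-1\}$ at $\nu$ affinely independent points $\varepsilon$ of the cube. The graph of $-\lambda$ is therefore a spanned hyperplane. It determines $\lambda$, and hence the threshold function.

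(b) Triangulate the polytope using its own vertices. Each simplex has volume at least $1/\nu!$, so there are at most $\nu!$ simplices. Every facet of the polytope contains a facet of one of them. ∎

A **line** is a function $f$ on $\{0,\dots,N\}$ that maps $s$ to the type of $(s,N-s,z_3,\dots,z_r)$, for fixed $N,z_3,\dots,z_r$.

**Lemma 7.** *Let $\mathcal Q$ be finite with unbounded index. For every $L\ge1$ there are a line $f$ and positions $L\le a<b\le N-L$ such that $f(a-j)=f(b-j)$ for $1\le j\le L$, but $f(a)\ne f(b)$.*

*Proof.* Suppose this fails for some $L$, and put $q=T(r)^L$. On a line with $N\ge2L+q$, two positions $a<b$ among $L,\dots,L+q$ are preceded by the same $L$ values. By induction, $f(a+j)=f(b+j)$ for all $j\ge0$ with $b+j\le N-L$.

Since $b-a$ divides $q!$, we get $f(s)=f(s+q!)$ whenever $s\ge L+q$ and $s+q!\le N-L$. On shorter lines this statement is vacuous.

So moving $q!$ between two coordinates preserves the type, provided both stay at least $L+q$. Such moves connect any two vectors of equal degree that are congruent under $\equiv_{L+q,\,q!}$. The index is therefore bounded, a contradiction. ∎

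*Proof of Theorem 3.*

*Upper bound for finite $c$.* The finitely many degrees with $\iota(d)>c$ contribute polynomially many neighbourhoods.

To every other degree $d$, attach $\mathcal C_d$ together with the partial map on $\mathcal C_d^r$ that sends the class of a vector of degree $d$ to its type. Since $\mathcal Q$ is finite, there are finitely many possibilities for these data. By (1), the data and the classes $[x_i]_d$ determine the type of $x$. Hence $T(k)\le O(c^k)+k^{O(1)}$.

*Lower bound for finite $c\ge2$.* Given $k>rc+1$, choose a sufficiently large $d$ with $\iota(d)=c$. Consider the neighbourhoods of the following form: $k-rc-1$ labels have arbitrary counts below $c$, a further $rc$ labels have count 1, and the last label brings the degree to $d$. We show that these have distinct types.

Suppose that two of them have $x_i=a<b=y_i$ at one of the freely chosen labels. Since $b<\iota(d)$, Lemma 1(a) gives a $z$ with $z+\bar a\not\sim z+\bar b$.

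For each $j\ne2$, put into bin $j$ as many of the $rc$ unit labels as the least representative of $[z_j]_d$. Add label $i$ to bin 1, and put everything else in bin 2. Call this map $\pi$.

Then $\pi x\equiv_d z+\bar a$. This is clear outside the second coordinate. The second coordinates are congruent modulo $p$ because the degrees agree, and both exceed $t$ because $d$ is large. Likewise $\pi y\equiv_d z+\bar b$. So $x\not\sim y$, and $T(k)\ge c^{k-rc-1}$.

*The case $c=\infty$.* Let $k$ be large and put $\nu=k-r-1$. Take a spanned hyperplane in $\mathbb R^\nu$. Write it as the zero set of an affine function $\lambda(\varepsilon)=\gamma_0+\sum_i\gamma_i\varepsilon_i$ with integer coefficients. Let $\lambda^-\le0\le\lambda^+$ be the extreme values of $\lambda$ on the cube. Apply Lemma 7 with $L\ge\max(-\lambda^-,\lambda^+)$, and define

$$x=\big(|\gamma_1|,\dots,|\gamma_\nu|,\ \ b-a,\ \ a+\lambda^-,\ N-b-\lambda^+,\ z_3,\dots,z_r\big)\in\mathbb N^k .$$

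For $\varepsilon\in\{0,1\}^\nu$, distribute the labels as follows.

- The last $r$ labels go to bins $1,\dots,r$, in order.
- A label $i\le\nu$ goes to bin 1 if $\gamma_i\ge0$ and $\varepsilon_i=1$, or if $\gamma_i<0$ and $\varepsilon_i=0$. Otherwise it goes to bin 2.
- The label $\nu+1$ goes either to bin 2 or to bin 1.

The first two bins have total weight $N$. The two choices for label $\nu+1$ yield the types $f(a+\lambda(\varepsilon))$ and $f(b+\lambda(\varepsilon))$. These distributions depend only on $\varepsilon$ and on which $\gamma_i$ are negative. Hence that sign pattern and the type of $x$ determine the set

$$E=\{\varepsilon\in\{0,1\}^\nu: f(a+\lambda(\varepsilon))\ne f(b+\lambda(\varepsilon))\}.$$

By Lemma 7, $E$ contains every vertex with $\lambda(\varepsilon)=0$ and no vertex with $\lambda(\varepsilon)<0$. Our hyperplane is spanned, so there are two cases. Either it is the affine hull of $E$, or the convex hull of $E$ has dimension $\nu$ and the hyperplane contains one of its facets.

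By Lemma 6(b), at most $2^\nu(\nu+1)!$ hyperplanes lead to any one type. Lemma 6(a) and (6) now give

$$T(k)\ \ge\ \frac{\operatorname{thr}(\nu-1)}{2^\nu(\nu+1)!}\ =\ 2^{k^2-O(k\log k)} .$$

*Majority WL.* Its index is unbounded by the Example, so this lower bound applies. The type of $x$ is determined by the support of $x$ and by the threshold function that tests $x(A)>x([k])/2$. Hence $T(k)\le2^k\operatorname{thr}(k)=2^{k^2-k\log k+O(k)}$. ∎
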